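# Distributionally robust output feedback with multiplicative sensor noise: the price of linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stabilization of a known linear plant whose $m$ sensors suffer i.i.d. multiplicative noise, when only the mean of the noise and a bound on its covariance are available. Linear controllers need not be minimax in this setting, and we determine how much they lose. For plants of relative degree one and a positive diagonal covariance bound, we prove the following. If some causal nonlinear controller is stabilizing for all admissible laws, then a periodic linear controller is mean-square stabilizing once the bound is divided by $O(m\log^2(em))$. This factor does not depend on the plant or its order, and the exponent of $m$ cannot be lowered. For one sensor, the classical Mahler-measure condition of linear design is therefore necessary for all controllers, up to an absolute constant in the variance. If singular covariance bounds are allowed, no finite factor suffices.

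## 1. Introduction

This paper concerns linear plants observed through sensors with random gains. Depending on the law of the gains, the model describes packet losses (Sinopoli et al., 2004), fading channels (Elia, 2005) or instruments with a relative error (Rajasekaran et al., 1971).

That law is seldom known. For state feedback, Coppens et al. (2020) address this with a distributionally robust (DR) design over a moment ambiguity set built from data; see also Coppens and Patrinos (2022). When the mean is known, their problem reduces to a Riccati equation, and linear feedback is optimal. They propose DR Kalman filtering as a next step. The performance of a linear filter or compensator depends only on two moments (De Koning, 1992), so it is easily made robust to covariance ambiguity. The harder question is whether linear structures remain the right ones. For additive noise, linear or affine policies are minimax for many ambiguity sets (Taşkesen et al., 2025; Nylöf et al., 2026). Those results do not cover noise whose size depends on a hidden state.

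The closest work is that of Ding et al. (2019), who treat a scalar plant with one sensor and a known noise law. They show that nonlinear controllers can greatly outperform linear ones, and that for sufficiently regular noise a large enough pole defeats every controller. For vector plants, the thresholds of Elia (2005) and Xiao et al. (2012) concern linear controllers. Ranade and Sahai (2019) allow arbitrary controllers, but for scalar plants with actuator noise. Neither familiar law is close to least favorable in general. A Gaussian gain of large variance still reveals the magnitude of the signal, while erasures constrain only the largest pole of a generic plant (Park and Sahai, 2011).

We make three contributions. First, we prove a converse for arbitrary controllers in any state dimension, for independent sensor gains with regular laws (Section 3). Second, for relative degree one and a positive diagonal covariance bound, we deduce that linear control is minimax up to a variance factor $O(m\log^2(em))$ (Section 4.1). Third, we construct plants on which a nonlinear controller gains a factor $m^{1-\varepsilon}$ against every law in the ambiguity set (Section 4.2). All results concern stabilizability, with noise in the sensors only.

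### 1.1 Notation

The symbols $\succeq$ and $\succ$ refer to the semidefinite order, and $\circ$ is the entrywise product. Norms are Euclidean, and $\log_+=\max\{0,\log\}$. The Mahler measure of a square matrix is $\mathcal M(A)=\prod_i\max\{1,|\lambda_i(A)|\}$.

## 2. Problem statement

Consider the system
$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k^{(i)}=(1+w_k^{(i)})\,c_i^\top x_k,\quad i=1,\dots,m, \tag{1}
$$
where $x_k\in\mathbb R^{n_x}$ and $C$ has rows $c_i^\top$. The $w_k$ are i.i.d., with a law in
$$
\mathcal A(\Sigma)=\{\mathbb P_w:\ \mathbb E w=0,\ \mathbb E ww^\top\preceq\Sigma\}.
$$
A *controller* chooses $u_k$ as a Borel function of $y_0,\dots,y_k$ and of an independent auxiliary random variable. It observes neither $x_0$ nor the noise. It is *linear* if $u_k=\sum_{l\le k}K_{kl}y_l$ with deterministic matrices $K_{kl}$. It *stabilizes over* $\mathcal A(\Sigma)$ if $\mathbb E\|x_k\|^2\to0$ for every $x_0$ and every law in that set.

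**Assumption 1 (Relative degree one).** The pair $(A,B)$ is stabilizable and $\operatorname{rank}CB=\operatorname{rank}C$.

This holds generically when there are at least $m$ inputs. It also holds for $B=I$, which is a filtering problem: $x_k$ is then the error in tracking $z_{k+1}=Az_k$ by $\hat z_{k+1}=A\hat z_k-u_k$, with sensors that read the tracking error.

### 2.1 Linear problem and solution

We call (1) *detectable at $\Sigma$* if the following linear matrix inequalities are feasible:
$$
\begin{bmatrix}P&Y\\Y^\top&W\end{bmatrix}\succ0,\qquad
P-A^\top PA+A^\top YC+C^\top Y^\top A-C^\top(W+\Sigma\circ W)C\succ0. \tag{2}
$$
By the Schur product theorem, feasibility persists when $\Sigma$ decreases. Define
$$
\mathcal L_L(X)=(A-LC)X(A-LC)^\top+L(\Sigma\circ CXC^\top)L^\top .
$$
The next proposition collects the linear theory in the form we need. It follows from standard Kalman filtering and duality arguments.

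**Proposition 1.**

**I.** The system is not detectable at $\Sigma$ if and only if some nonzero $X\succeq0$ satisfies $\mathcal L_L(X)\succeq X$ for all $L$.

**II.** In that case no linear controller stabilizes over $\mathcal A(\Sigma)$.

**III.** If (2) and Assumption 1 hold, a periodic linear controller stabilizes over $\mathcal A(\Sigma)$, exponentially and uniformly in the law. For $B=I$ one can take $u_k=-P^{-1}Yy_k$.

**IV.** Let $\Sigma=\operatorname{diag}(1/\Gamma_i)\succ0$. The system is not detectable at $\Sigma$ if and only if there are $T\neq0$ of full column rank and a square $F$ with
$$
AT=TF,\qquad F^\top F\succeq I+\sum_i\Gamma_ih_ih_i^\top . \tag{3}
$$
Here $h_i=T^\top c_i/\|T^\top c_i\|$, with $h_i=0$ if $T^\top c_i=0$.

*Proof.* See Appendix A.1. ∎

### 2.2 Nonlinear problem

Infeasibility of (2) need not mean that the plant cannot be stabilized.

**Example 1 (Motivating example).** Let $x=(z,o)\in\mathbb R^2\times\mathbb R$, $B=C=I$ and $A=\operatorname{diag}(2R,0)$, where $R$ is the rotation by $\pi/4$. Let $\Sigma=\sigma^2vv^\top$ with $v=(1,-1,1)$. For $X=\operatorname{diag}(1,1,0)$, completing the square gives
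$$
\mathcal L_L(X)\succeq\frac{4\sigma^2}{1+\sigma^2}X .
$$
Thus every linear controller fails when $\sigma^2\ge1/3$.

On the other hand, every admissible law has $w_k=\eta_kv$ for a scalar $\eta_k$. Leave $z$ uncontrolled and set $o_1=o_2=1$. The third sensor reveals $\eta_1$ and $\eta_2$. At least one of $1\pm\eta_k$ is nonzero, so the controller learns one coordinate of $z_1$ and one of $z_2=2Rz_1$. These determine $z_1$, and $u_2=-Ax_2$ gives $x_3=0$, whatever $\sigma$ is.

The example relies on perfectly correlated sensors. To measure what is lost without such correlation, define the *price of linearity* $\kappa^\star(m)$ as the infimum of all $\kappa$ with this property:

> For every system (1) with $m$ sensors satisfying Assumption 1, and every diagonal $\Sigma\succ0$: if some controller stabilizes over $\mathcal A(\Sigma)$, then some linear controller stabilizes over $\mathcal A(\Sigma/\kappa)$.

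Since $n_x$ is unrestricted, even the finiteness of $\kappa^\star(1)$ requires proof.

## 3. Information bounds

A reading $(1+w)s$ with a smooth noise law carries Fisher information proportional to $s^{-2}$ about $s$. A controller can center the signal near zero, where $\mathbb E s^{-2}=\infty$. The usual posterior Cramér–Rao recursion (Tichavský et al., 1998) then gives nothing. We work instead with fractional moments of the information, for the following class of laws.

**Assumption 2 (Regular gains).** Fix $p\in[1/4,1/2)$ and $\Lambda\ge1$. The components of $w$ are independent. Each $1+w^{(i)}$ is a nonzero constant multiple of a variable $\xi_i$. With probability $q_i>0$ this variable is drawn from a density $\phi_i$, and otherwise it is zero. Moreover:

1. The function $\ell_i(s)=\phi_i(1/s)/|s|$, with $\ell_i(0)=0$, is $C^2$ and bounded together with its first two derivatives.
2. The function $\chi_i(\xi)=\max\{0,-(\log\ell_i)''(1/\xi)\}$ is integrable under $\phi_i$, and for some $\alpha_i\ge1$,
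$$
\int|\xi|^{-2p}\big(1+\chi_i(\xi)/\alpha_i\big)\phi_i(\xi)\,d\xi\le\Lambda .
$$

Let $F$ and unit vectors $h_1,\dots,h_m$ satisfy the inequality in (3), and put $a_{ik}=(F^k)^\top h_i$. For a nonnegative array $t=(t_{jl})$, define
$$
J_k(t)=I+\sum_{l<k}\sum_jt_{jl}a_{jl}a_{jl}^\top,\qquad
G_{ik}(t)=\frac1{a_{ik}^\top J_k(t)^{-1}a_{ik}}=\min_{a_{ik}^\top v=1}v^\top J_k(t)v .
$$
In a Gaussian model whose readings have precisions $t_{jl}$, the number $G_{ik}(t)$ is the precision with which signal $i$ is predicted at time $k$. It is nondecreasing in $t$.

The first lemma relates this quantity to the observation model
$$
y_{ik}=\xi_{ik}s_{ik},\qquad s_{ik}=a_{ik}^\top\zeta+o_{ik},\qquad\zeta\sim\mathcal N(0,I). \tag{4}
$$
The $\xi_{ik}$ are independent copies of $\xi_i$, independent of $\zeta$. The offsets $o_{ik}$ are measurable with respect to $\mathcal Y_k$, the $\sigma$-algebra generated by the readings before time $k$ and an independent auxiliary variable.

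**Lemma 2 (Posterior spread).** Under Assumption 2, there are finite random variables $t_{jl}\ge0$ and $\mathcal Y_k$-measurable variables $0<g_{ik}\le G_{ik}(t)$ such that, for all $\epsilon>0$,
$$
\mathbb P(|s_{ik}|\le\epsilon\mid\mathcal Y_k)\le\epsilon\sqrt{g_{ik}},\qquad
\mathbb E\,t_{ik}^p\le\frac{2\Lambda q_i\alpha_i^p}{1-2p}\,\mathbb E\,g_{ik}^p. \tag{5}
$$

*Proof.* See Appendix B.1. ∎

The second lemma is deterministic and is the reason that $n_x$ drops out. It shows that a few extremely precise readings can greatly improve only a few predictions.

**Lemma 3 (Fractional moment bound).** Let $p\in[1/4,1/2]$, fix $i$, and let $0<q\le\min\{1,\Gamma_i\}$. There are weights $\nu_j\ge0$ with $\sum_j\nu_j\le1$ such that, for all $N$ and all $t\ge0$,
$$
\sum_{k<N}G_{ik}(t)^p\le3N+100\Big(\frac mq\Big)^{1-p}\sum_j\nu_j\sum_{k<N}\Big(\frac{t_{jk}}{\Gamma_j}\Big)^p. \tag{6}
$$
Also $G_{ik}(t)\le1+\sum_j\sum_{l<k}t_{jl}/\Gamma_j$.

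*Proof.* See Appendix B.2. ∎

Together, the lemmas give the converse.

**Theorem 4 (Converse for regular gains).** Let Assumption 2 hold, and put
$$
\kappa=\Big(\frac{400\Lambda\,m^{1-p}}{1-2p}\Big)^{1/p},\qquad\Gamma_i=\kappa q_i\alpha_i. \tag{7}
$$
Suppose (1) is not detectable at $\operatorname{diag}(1/\Gamma_i)$. Then, for every $B$ and every controller, there is an $x_0$ for which $x_k$ does not converge to zero in probability.

*Proof.* Take $T$ and $F$ from Proposition 1.IV, and let $x_0=T\zeta$ with $\zeta\sim\mathcal N(0,I)$. By dominated convergence, it suffices to rule out convergence for this random initial state. We have
$$
x_k=TF^k\zeta+\text{a linear function of the past inputs}.
$$

A sensor with $h_i=0$ reads a signal already known to the controller. Delete such sensors and include their noise sequences in the auxiliary variable. If none remains, the inputs are independent of $\zeta$. Since the Gaussian vector $F^k\zeta$ has covariance at least $I$, the claim then follows. Otherwise, rescaling the remaining readings gives (4) with at most $m$ sensors, and $s_{ik}$ is a fixed multiple of $c_i^\top x_k$.

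Set
$$
U_N=\max_i\ q_i^{1-p}\,\frac1N\sum_{k<N}\mathbb E\,g_{ik}^p .
$$
This is finite by induction on $k$, using (5) and the last assertion of Lemma 3. From (5) and (7),
$$
\mathbb E\Big(\frac{t_{jk}}{\Gamma_j}\Big)^p\le\frac{q_j^{1-p}}{200\,m^{1-p}}\,\mathbb E\,g_{jk}^p .
$$
Apply (6) with $q=q_i$ and take expectations. This gives $U_N\le3+U_N/2$, so $U_N\le6$ for every $N$.

Since $\min\{1,r\}\le r^{2p}$, the first bound in (5) now yields
$$
\frac1N\sum_{k<N}\mathbb P(|s_{ik}|\le\epsilon)\le6\,q_i^{p-1}\epsilon^{2p}.
$$
For small $\epsilon$ the right side is below $1/2$, uniformly in $N$. Hence $s_{ik}$ does not converge to zero in probability. ∎

## 4. Distributionally robust output feedback

We bound $\kappa^\star(m)$ from above by choosing an unfavorable law, and from below by constructing a nonlinear controller.

### 4.1 Upper bound

For $\Sigma=\operatorname{diag}(\sigma_i^2)\succ0$, put
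$$
\tau_i^2=\min\{1,\log(1+\sigma_i^2)\},\qquad q_i=\frac{e^{\tau_i^2}}{1+\sigma_i^2}.
$$
Let $\mathbb P_\Sigma$ be the law with independent components given by
$$
1+w^{(i)}=\begin{cases}q_i^{-1}e^{\eta_i-\tau_i^2/2},\quad\eta_i\sim\mathcal N(0,\tau_i^2),&\text{with probability }q_i,\\0&\text{otherwise.}\end{cases} \tag{8}
$$
Then $w$ has mean zero and covariance $\Sigma$. This law depends on neither the plant nor the controller.

**Theorem 5 (Near-minimax linear control).** There is an absolute constant $\kappa_0$ such that the following holds with $\kappa_m=\kappa_0\,m\log^2(em)$. Let $\Sigma\succ0$ be diagonal. Suppose that, under $\mathbb P_\Sigma$, some controller drives $x_k$ to zero in probability from every $x_0$. Then (1) is detectable at $\Sigma/\kappa_m$. If Assumption 1 holds, a periodic linear controller stabilizes exponentially over $\mathcal A(\Sigma/\kappa_m)$.

If all $\sigma_i\le1$, the same statement holds with $\mathcal N(0,\Sigma)$ in place of $\mathbb P_\Sigma$ and $\kappa_m\log^2(em)$ in place of $\kappa_m$.

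*Proof.* See Appendix C.1. ∎

In particular, $\kappa^\star(m)\le\kappa_m$. The nonlinear controller in the theorem may know the law and needs only convergence in probability. We have not optimized $\kappa_0$, and the value given by the proof is very large.

**Corollary 6 (One sensor).** Let $m=1$, let $\sigma>0$, and let $(A,C)$ be detectable in the usual sense. If any controller stabilizes over $\mathcal A(\sigma^2)$, then
$$
\mathcal M(A)^2<1+\kappa_0/\sigma^2 .
$$
Under Assumption 1, a linear controller does so if and only if $\mathcal M(A)^2<1+1/\sigma^2$.

*Proof.* By Appendix A.2, detectability at $1/\Gamma$ is equivalent to $\mathcal M(A)^2<1+\Gamma$. Apply Theorem 5 and Proposition 1. ∎

The linear threshold is the one found by Elia (2005). The new assertion is its necessity, up to a constant, for all controllers and all plant orders.

**Corollary 7 (Correlated sensors).** Let $\Sigma\succ0$, and let $\varrho$ be the condition number of its correlation matrix. If any controller stabilizes over $\mathcal A(\Sigma)$, then (1) is detectable at $\Sigma/(\varrho\kappa_m)$.

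*Proof.* Let $D$ be the diagonal part of $\Sigma$. Then $\lambda D\preceq\Sigma\preceq\varrho\lambda D$ for some $\lambda>0$. Apply Theorem 5 to $\lambda D$ and use the monotonicity of (2). ∎

**Remark 8 (Data-driven design).** Under a sub-Gaussian assumption and with enough samples, Coppens et al. (2020) obtain a bound $\Sigma=r_\Sigma\hat\Sigma\succ0$ on the true covariance, valid with probability at least $1-\beta$. Under Assumption 1, a solution of (2) then gives a controller that is stabilizing whenever this bound is valid. If (2) is infeasible, Corollary 7 shows that no controller stabilizes over $\mathcal A(\varrho\kappa_m\Sigma)$.

### 4.2 Lower bound

Averaging $m$ readings of one signal reduces the standard deviation by a factor $\sqrt m$. A nonlinear controller can instead give the sensors different offsets and locate the signal with resolution close to $1/m$.

The difficulty is that $\mathcal A(I)$ permits all sensors to fail together with probability about $1/m$. For a single unstable mode, this cancels the gain in mean square. We overcome it by using the plant dynamics as an error-correcting code. This adapts the observation of Park and Sahai (2011) for erasures, and the technique of searching with errors (Rivest et al., 1980).

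**Theorem 9 (Optimality of the exponent).** For every $\varepsilon\in(0,1)$ and all sufficiently large $m$, there is a system (1) with $B=I$ and $m$ sensors such that:

**I.** a nonlinear controller stabilizes over $\mathcal A(I)$, exponentially and uniformly in the law;

**II.** no linear controller stabilizes over $\mathcal A(m^{-1+\varepsilon}I)$.

Together with Theorem 5, this gives
$$
\kappa^\star(m)=m^{1+o(1)}.
$$

*Proof.* See Appendix C.2. ∎

## 5. Conclusion and future work

We compared linear and nonlinear output feedback under multiplicative sensor noise with known mean and bounded covariance. For plants of relative degree one and positive diagonal covariance bounds, linearity costs a variance factor $m^{1+o(1)}$ in the worst case, regardless of the plant order. For singular bounds the loss can be infinite.

The exact logarithmic factors and the value of $\kappa^\star(1)$ remain open. So do the corresponding questions for input delays and for noise in $A$ and $B$.

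## Appendix A. Proofs for the linear case

### A.1 Proof of Proposition 1

**I.** Define
$$
\mathcal H(X)=\begin{bmatrix}AXA^\top-X&AXC^\top\\CXA^\top&CXC^\top+\Sigma\circ CXC^\top\end{bmatrix},
$$
so that $\mathcal L_L(X)-X=[I,\,-L]\,\mathcal H(X)\,[I,\,-L]^\top$. If $\mathcal H(X)\succeq0$ for some $X\succeq0$ of trace one, this $X$ has the stated property.

Otherwise, strictly separate the compact convex set of these matrices $\mathcal H(X)$ from the semidefinite cone. After a small perturbation we obtain
$$
Z=\begin{bmatrix}P&-Y\\-Y^\top&W\end{bmatrix}\succ0
$$
with $\operatorname{tr}Z\mathcal H(X)<0$ for all nonzero $X\succeq0$. This is (2).

Finally, suppose (2) holds and let $L=P^{-1}Y$. Then $L^\top PL\preceq W$, so for some $\gamma<1$,
$$
\operatorname{tr}P\mathcal L_L(X)\le\gamma\operatorname{tr}PX\quad\text{for all }X\succeq0. \tag{9}
$$
The two alternatives are therefore exclusive.

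**II.** Take noise of covariance $\Sigma$ and $x_0\sim\mathcal N(0,X)$. Under a linear controller, let $X_k$ be the error covariance of the best linear estimate of $x_k$ from $y_0,\dots,y_{k-1}$.

The vector $\operatorname{diag}(w_k)Cx_k$ is orthogonal to $x_k$ and to all earlier readings. Its second moment is
$$
\Sigma\circ C\,\mathbb E[x_kx_k^\top]C^\top\succeq\Sigma\circ CX_kC^\top .
$$
The Kalman recursion gives $X_{k+1}\succeq\mathcal L_{L_k}(X_k)$ for some $L_k$. By induction, $\mathbb E x_kx_k^\top\succeq X_k\succeq X$. The closed loop is linear in $x_0$, so convergence fails for some deterministic initial state as well.

**III.** Use the observer $\hat x_{k+1}=A\hat x_k+Bu_k+L_ky_k$, with $\hat x_0=0$ and period $N+n_x$. At steps $0,\dots,N-1$ of each period, take
$$
u_k=-(CB)^\dagger C(A\hat x_k+L_ky_k).
$$
By Assumption 1 this makes $C\hat x_{k+1}=0$. At the last $n_x$ steps take $u_k=K\hat x_k$, where $A+BK$ is nilpotent on the reachable subspace. Set $L_k=P^{-1}Y$ at steps $1,\dots,N-1$, and $L_k=0$ at the other steps.

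Since $C\hat x_k=0$ whenever $L_k\ne0$, the error $\tilde x=x-\hat x$ obeys
$$
\tilde x_{k+1}=\big(A-L_k(I+\operatorname{diag}w_k)C\big)\tilde x_k .
$$
By (9), it contracts in mean square over one period if $N$ is large, uniformly on $\mathcal A(\Sigma)$. Hence $L_ky_k$ decays exponentially in mean square.

The observer is a periodic linear system driven by $L_ky_k$. Its monodromy matrix vanishes on the reachable subspace. On the quotient it is a power of the map induced by $A$, which is Schur stable. Thus $\hat x_k$ and $x_k$ also decay exponentially. For $B=I$, apply (9) directly to $u_k=-Ly_k$.

**IV.** Write the matrix in part I as $X=TT^\top$, with $T$ of full column rank. Taking $L=0$ gives $\operatorname{range}T\subseteq\operatorname{range}AT$. By dimension, $AT=TF$ with $F$ invertible.

For any such pair $(T,F)$, completing the square shows that the least value of $\mathcal L_L(TT^\top)$ in the semidefinite order is
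$$
TF\Big(I+\sum_i\Gamma_ih_ih_i^\top\Big)^{-1}F^\top T^\top .
$$
This dominates $TT^\top$ exactly when (3) holds. ∎

### A.2 Sensors that read the same signal

Suppose $AT_0=T_0F_0$, where $T_0$ has full column rank and all eigenvalues of $F_0$ have modulus above one. Suppose also that $T_0^\top c_i=c$ for every $i$, and that $(F_0,c^\top)$ is observable. We claim that
$$
(\det F_0)^2\ge1+\sum_i\Gamma_i\quad\Longrightarrow\quad\text{(1) is not detectable at }\operatorname{diag}(1/\Gamma_i). \tag{10}
$$

Indeed, $Q=\sum_{k\ge1}(F_0^{-k})^\top cc^\top F_0^{-k}\succ0$ satisfies $F_0^\top QF_0=Q+cc^\top$. Put
$$
T=T_0Q^{-1/2},\qquad F=Q^{1/2}F_0Q^{-1/2},\qquad g=Q^{-1/2}c .
$$
Then $T^\top c_i=g$ and $F^\top F=I+gg^\top$. Taking determinants gives $\|g\|^2=(\det F_0)^2-1$, so (3) holds.

Now let $m=1$ and let $(A,C)$ be detectable. If $\mathcal M(A)^2\ge1+\Gamma$, apply (10) to the antistable subspace. Conversely, (3) with $h_1=0$ would contradict detectability of $(A,C)$. With $h_1\ne0$ it gives $\mathcal M(A)^2\ge(\det F)^2\ge1+\Gamma$. ∎

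## Appendix B. Proofs of the information bounds

### B.1 Proof of Lemma 2

**The posterior.** By induction, $\zeta$ has a density given $\mathcal Y_k$. Thus $s_{ik}\ne0$ almost surely, and a zero reading is uninformative. A nonzero reading $y$ has likelihood $q_j\ell_j(s/y)/|y|$. The posterior density is therefore
$$
f_k(z)\propto e^{-\|z\|^2/2}\prod_{\substack{j,\ l<k\\y_{jl}\ne0}}\ell_j\Big(\frac{a_{jl}^\top z+o_{jl}}{y_{jl}}\Big).
$$
It is $C^2$, and its derivatives up to order two have Gaussian decay.

For $k>l$, define
$$
t_{jl}^{(k)}=y_{jl}^{-2}\,\mathbb E[\chi_j(\xi_{jl})\mid\mathcal Y_k],
$$
with $\chi_j(0)=0$ and $t_{jl}^{(k)}=0$ when $y_{jl}=0$. Put $t_{jl}=\sup_{k>l}t_{jl}^{(k)}$ and $g_{ik}=G_{ik}(t^{(k)})$. Then $g_{ik}\le G_{ik}(t)$.

**The first bound.** For any direction $v$ we have $\int\partial_v^2f_k=0$. Both $\partial_vf_k$ and $\partial_v^2f_k$ vanish almost everywhere on $\{f_k=0\}$. Since $s_{jl}/y_{jl}=1/\xi_{jl}$, it follows that
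$$
\int_{f_k>0}\frac{(\partial_vf_k)^2}{f_k}=-\int_{f_k>0}f_k\,\partial_v^2\log f_k\le v^\top J_k(t^{(k)})v .
$$

Let $a_{ik}^\top v=1$, and let $\psi$ be the projection of $\mathbb R$ onto $[-\epsilon,\epsilon]$. Integration by parts and the Cauchy–Schwarz inequality give
$$
\mathbb P(|s_{ik}|\le\epsilon\mid\mathcal Y_k)=-\int\psi(a_{ik}^\top z+o_{ik})\,\partial_vf_k(z)\,dz\le\epsilon\sqrt{v^\top J_k(t^{(k)})v}.
$$
Minimizing over $v$ proves the first bound in (5). It also shows that $|s_{ik}|\sqrt{g_{ik}}$ conditionally dominates a uniform variable on $[0,1]$. Hence
$$
\mathbb E|s_{ik}|^{-2p}\le\frac{\mathbb E\,g_{ik}^p}{1-2p}. \tag{11}
$$

**The second bound.** Fix $(j,l)$. The sequence $M_k=\mathbb E[\chi_j(\xi_{jl})\mid\mathcal Y_k]$, for $k>l$, is a nonnegative martingale. Doob's inequality gives
$$
\mathbb P\Big(\sup_{k>l}M_k>r\ \Big|\ \mathcal Y_{l+1}\Big)\le\min\{1,M_{l+1}/r\}.
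$$
In particular $t_{jl}$ is finite. Integrating this tail bound yields
$$
\mathbb E\Big[\sup_{k>l}M_k^p\ \Big|\ \mathcal Y_{l+1}\Big]\le\frac{M_{l+1}^p}{1-p}\le2\alpha_j^p\Big(1+\frac{M_{l+1}}{\alpha_j}\Big).
$$
Multiply by $|y_{jl}|^{-2p}\mathbf 1_{\{y_{jl}\ne0\}}$, which is $\mathcal Y_{l+1}$-measurable, and take expectations. Since $\xi_{jl}$ is independent of $s_{jl}$,
$$
\mathbb E\,t_{jl}^p\le2\alpha_j^pq_j\Lambda\,\mathbb E|s_{jl}|^{-2p}.
$$
Now use (11). ∎

### B.2 Proof of Lemma 3

We split $t$ at a variable level, as in Marcinkiewicz interpolation. A test vector controls the truncated part. The remainder is controlled by a log-determinant potential of the kind used by Lai and Wei (1982).

**A linear bound.** For $d\ge1$ put
$$
\omega_j(d)=\Gamma_j(h_j^\top F^{-d}h_i)^2,\qquad\bar\omega_j=\sum_{d\ge1}\omega_j(d).
$$
Applying the inequality in (3) to $F^{-d}h_i$ gives
$$
\sum_j\omega_j(d)\le\|F^{-d+1}h_i\|^2-\|F^{-d}h_i\|^2 .
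$$
Hence $\sum_j\bar\omega_j\le1$ and $\|F^{-k}h_i\|\le1$. The test vector $v=F^{-k}h_i$ satisfies $a_{ik}^\top v=1$, so
$$
G_{ik}(t)\le1+\sum_j\sum_{d=1}^k\omega_j(d)\,\frac{t_{j,k-d}}{\Gamma_j}. \tag{12}
$$
This proves the last assertion of the lemma.

**Truncation.** Fix $\theta\ge1$. Let $b_j=m\Gamma_j/q$ and $t^\flat_{jl}=\min\{t_{jl},\theta b_j\}$. Add fictitious readings of signal $i$ to both arrays:
$$
J_k^\sharp=J_k(t)+\theta q\sum_{l<k}a_{il}a_{il}^\top,\qquad
J_k^\flat=J_k(t^\flat)+\theta q\sum_{l<k}a_{il}a_{il}^\top .
$$
Let $G_k^\sharp$ and $G_k^\flat$ be the corresponding precisions in direction $a_{ik}$. Then $G_k^\sharp\ge G_{ik}(t)$. Since $q\le\Gamma_i$, the bound (12) gives $G_k^\flat\le2\theta+R_k$, where
$$
R_k=\sum_j\sum_{d=1}^k\omega_j(d)\frac{t^\flat_{j,k-d}}{\Gamma_j},\qquad
\#\{k<N:R_k>\theta\}\le\sum_j\sum_{l<N}\frac{\bar\omega_j\,t^\flat_{jl}}{\theta\Gamma_j}. \tag{13}
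$$

**The potential.** Let $\Phi_k=\log\det J_k^\sharp-\log\det J_k^\flat$. Then $\Phi_0=0$ and $\Phi_N\ge0$. We pass from $k$ to $k+1$ by rank-one updates, each of which preserves $J^\sharp\succeq J^\flat$.

First add $\theta q\,a_{ik}a_{ik}^\top$ to both matrices. The potential changes by
$$
\log\frac{1+\theta q/G_k^\sharp}{1+\theta q/G_k^\flat}\le0 .
$$
If $G_{ik}(t)>6\theta$ and $R_k\le\theta$, this change is at most
$$
\log\frac{1+q/6}{1+q/3}\le-\frac q8 .
$$

Next, for each $j$, add $t_{jk}a_{jk}a_{jk}^\top$ and $t^\flat_{jk}a_{jk}a_{jk}^\top$ respectively. For some $0\le r^\sharp\le r^\flat$, the change is
$$
\log\frac{1+t_{jk}r^\sharp}{1+t_{jk}^\flat r^\flat}\le\log_+\frac{t_{jk}}{\theta b_j}.
$$
Summing all changes and using (13), we obtain
$$
\#\{k<N:G_{ik}(t)>6\theta\}\le\sum_j\sum_{l<N}\left[\frac{\bar\omega_j}{\Gamma_j}\min\Big\{\frac{t_{jl}}\theta,b_j\Big\}+\frac8q\log_+\frac{t_{jl}}{\theta b_j}\right]. \tag{14}
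$$

**Integration.** For scalars $t\ge0$ and $b>0$,
$$
\int_0^\infty\min\Big\{\frac t\theta,b\Big\}\,p\theta^{p-1}d\theta=\frac{b\,(t/b)^p}{1-p},\qquad
\int_0^\infty\log_+\!\Big(\frac t{\theta b}\Big)\,p\theta^{p-1}d\theta=\frac{(t/b)^p}p .
$$
Integrate (14) against $p\theta^{p-1}d\theta$, using the trivial bound $N$ for $\theta<1$. Since $1/4\le p\le1/2$,
$$
6^{-p}\sum_{k<N}G_{ik}(t)^p\le N+q^{p-1}m^{-p}\sum_j(2m\bar\omega_j+32)\sum_{l<N}\Big(\frac{t_{jl}}{\Gamma_j}\Big)^p .
$$
Take $\nu_j=(2m\bar\omega_j+32)/(34m)$. As $\sqrt6<3$ and $34\sqrt6<100$, this proves (6). ∎

## Appendix C. Proofs for the distributionally robust case

### C.1 Proof of Theorem 5

Put $\lambda=\log(em)\ge1$ and $p=\frac12-\frac1{4\lambda}$. Then $1/p\le2+2/\lambda$. The quantities $m^{1/\lambda}$ and $\lambda^{1/\lambda}$ are bounded by absolute constants. The number in (7) is
$$
\kappa=(800\Lambda\lambda)^{1/p}\,m^{1/p-1}.
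$$
It is therefore $O(m\lambda^2)$ if $\Lambda=O(1)$, and $O(m\lambda^4)$ if $\Lambda=O(\lambda)$.

**The law (8).** Take the nonzero value of $\xi_i$ to be $e^{\eta_i}$. Then $\ell_i(s)$ is proportional to $\exp(-\log^2s/(2\tau_i^2))$ for $s>0$ and vanishes for $s\le0$. It is smooth with bounded derivatives, and
$$
\chi_i(\xi)=\tau_i^{-2}\xi^2\max\{0,1+\log\xi\}.
$$
Since $\tau_i\le1$, Assumption 2 holds with $\alpha_i=\tau_i^{-2}$ and an absolute constant $\Lambda$.

If $\sigma_i^2\le e-1$, then $q_i\alpha_i=1/\log(1+\sigma_i^2)\le2/\sigma_i^2$. Otherwise $q_i\alpha_i=e/(1+\sigma_i^2)\le3/\sigma_i^2$. Theorem 4 thus gives detectability at
$$
\operatorname{diag}\big(1/(\kappa q_i\alpha_i)\big)\succeq\Sigma/(3\kappa).
$$

**Gaussian noise.** Take $\xi_i\sim\mathcal N(1,\sigma_i^2)$, $q_i=1$ and $\alpha_i=\sigma_i^{-2}\ge1$. Here $\ell_i(s)$ is proportional to $|s|^{-1}\exp(-(1/s-1)^2/(2\sigma_i^2))$. It is again smooth with bounded derivatives, and
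$$
\chi_i(\xi)\le\alpha_i(3\xi^4+2|\xi|^3).
$$
The density of $\xi_i$ on $[-1/2,1/2]$ is bounded uniformly in $\sigma_i$. Assumption 2 therefore holds with $\Lambda=O(1/(1-2p))=O(\lambda)$, and Theorem 4 gives detectability at $\Sigma/\kappa$.

In both cases Proposition 1.III supplies the linear controller. ∎

### C.2 Proof of Theorem 9

We first show how to locate a scalar in one time step.

**Lemma 10.** Let $s\in[0,1]$ and $0<\delta<1$. Suppose we observe $y^{(i)}=(1+w^{(i)})(s-i/M)$ for $i=1,\dots,M$, where $\mathbb E ww^\top\preceq I$. There is a rule, independent of the law, that returns a closed interval of length at most $\delta$ containing $s$ with probability at least $1-768/(M\delta)$.

*Proof.* We may assume $M\delta\ge1$. Let $\mathcal I_j$ consist of the closed subintervals of $[0,1]$ that have length $2^{-j}$ and endpoints in $2^{-j-1}\mathbb Z$. Put $j_*=\lceil\log_2(1/\delta)\rceil$.

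For $j<j_*$, an interval $E\in\mathcal I_j$ contains $M_E\ge M2^{-j-1}$ of the points $i/M$. Let $\hat s_E$ be the average of $y^{(i)}+i/M$ over these points. If $s\in E$, then $\mathbb E(\hat s_E-s)^2\le4^{-j}/M_E$, so
$$
\mathbb P(|\hat s_E-s|>2^{-j-3})\le128\cdot2^j/M. \tag{15}
$$

Start from $[0,1]$. From $E\in\mathcal I_j$, pass to a member of $\mathcal I_{j+1}$ that contains
$$
[0,1]\cap[\hat s_E-2^{-j-3},\ \hat s_E+2^{-j-3}].
$$
The final interval contains $s$ unless the event in (15) occurs for some interval containing $s$. At each level at most three intervals contain $s$. A union bound gives failure probability at most $384\cdot2^{j_*}/M\le768/(M\delta)$. ∎

By translation and scaling, the lemma shrinks any compact interval by the factor $\delta$.

**The plant.** Fix $n$ with $2n^2/(n+4)^2>2-\varepsilon$. Below, constants in $\lesssim$ depend only on $n$. Let $D=\operatorname{diag}(1,\dots,n)$ and $c=(1,\dots,1)$. With state $(z,o)\in\mathbb R^n\times\mathbb R^m$, consider
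$$
z_{k+1}=aDz_k+u_k^z,\qquad o_{k+1}=u_k^o,\qquad y_k^{(i)}=(1+w_k^{(i)})(c^\top z_k-o_k^{(i)}),
$$
where $a>1$ is chosen at the end.

Put $b_k=D^kc$. Any $n$ of these vectors are linearly independent, since a nonzero polynomial with at most $n$ monomials has at most $n-1$ positive roots.

The controller works in blocks of length $N=n(n+4)$. Consider a block starting from $z_0=z$, and keep $u^z=0$ until its last step. After division by $a^k$, the readings at step $k\ge1$ are
$$
(1+w_k^{(i)})(b_k^\top z-\theta_{ik}).
$$
The controller chooses the thresholds $\theta_{ik}$ from earlier readings. Set
$$
\delta=m^{-n/(n+4)},\qquad\text{so that}\qquad\frac1{m\delta}=\delta^{4/n}.
$$
We will construct an estimate $\hat z$ such that, for every law in $\mathcal A(I)$,
$$
\mathbb E\|\hat z-z\|^2\lesssim\delta^{2n}\|z\|^2. \tag{16}
$$

**Finding the scale.** Ignore step $0$. At the next $3n-1$ steps use zero thresholds and average the readings. This gives $\bar y_k=(1+\bar w_k)b_k^\top z$, with $\mathbb E\bar w_k^2\le1/m$.

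By linear independence, there is $\gamma=\gamma(n)>0$ such that at least $2n$ of these steps satisfy $|b_k^\top z|\ge\gamma\|z\|$. Put $\Delta=(2/\gamma)\max_k|\bar y_k|$. The event $\Delta<\|z\|$ requires $|\bar w_k|>1/2$ at all of those steps. Independence over time gives
$$
\mathbb E\Delta^2\lesssim\|z\|^2,\qquad\mathbb P(\Delta<\|z\|)\le(4/m)^{2n}\lesssim\delta^{2n}. \tag{17}
$$

**Refinement.** There remain $H=n(n+1)$ steps. For each subset $S$ of these steps we maintain a compact convex set $Z_S$, obtained by trusting only the steps in $S$. Start with $Z_\emptyset=\{v:\|v\|\le\Delta\}$.

At step $k$, assign a separate group of $\lfloor m/2^H\rfloor$ sensors to each subset $S$ of the earlier refinement steps. Apply Lemma 10 to the interval $b_k^\top Z_S$, obtaining an interval $E_{S,k}$. If $b_k^\top Z_S$ is empty or a single point, return it unchanged. Give unused sensors zero thresholds, and set
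$$
Z_{S\cup\{k\}}=\{v\in Z_S:\ b_k^\top v\in E_{S,k}\}.
$$

Starting from a set of diameter $d$, any $n$ trusted steps confine it to $n$ slabs of width $\lesssim\delta d$ with independent normals. Its diameter is then $\lesssim\delta d$. Consequently
$$
\operatorname{diam}Z_S\lesssim\Delta\,\delta^{|S|/n-1}. \tag{18}
$$

**Decoding.** Call step $k$ *bad for* $v\in Z_\emptyset$ if there is a set $S$ of earlier refinement steps with $v\in Z_S$ and $b_k^\top v\notin E_{S,k}$. By induction, $v\in Z_S$ whenever no step of $S$ is bad for $v$. Choose $\hat z\in Z_\emptyset$ with the fewest bad steps. The sets involved are semialgebraic, so the choice can be made measurably.

Condition on the first phase and suppose $\Delta\ge\|z\|$. Given the past, Lemma 10 and a union bound show that each step is bad for $z$ with probability $\lesssim\delta^{4/n}$. So $z$ has exactly $r$ bad steps with probability $\lesssim\delta^{4r/n}$.

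In that event $\hat z$ has at most $r$ bad steps. Both points then lie in some $Z_S$ with $|S|\ge H-2r$. By (18), the conditional mean-square error is
$$
\lesssim\Delta^2\sum_{r=0}^H\delta^{4r/n}\,\delta^{2(H-2r)/n-2}\lesssim\Delta^2\delta^{2n}.
$$
If instead $\Delta<\|z\|$, then $\|\hat z-z\|\le2\|z\|$. Together with (17), this proves (16).

**Closing the loop.** At the last step of the block apply $u^z=-(aD)^N\hat z$ and $u^o=0$. By (16),
$$
\mathbb E\|z_N\|^2\le K_n\,a^{2N}\delta^{2n}\|z\|^2
$$
for a constant $K_n$. Choose $a$ so that this factor equals $1/2$. Then $a^{2n}$ is a positive constant times $m^{2n^2/(n+4)^2}$, and $a>1$ for large $m$.

Within a block the offsets are bounded by a deterministic multiple of $\Delta$, so (17) controls their second moments. Repeating the block gives exponential mean-square stability, uniformly over $\mathcal A(I)$. This proves part I.

On the invariant subspace $o=0$, all sensors read $c^\top z$. For large $m$,
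$$
\det(aD)^2\ge a^{2n}\ge1+m^{2-\varepsilon}.
$$
Apply (10) with $\Gamma_i=m^{1-\varepsilon}$. The system is not detectable at $m^{-1+\varepsilon}I$, and Proposition 1.II proves part II. ∎
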